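\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dint}{\,\textup{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[The arithmetic-geometric mean ratio for unconditional norms]{How concentrated can the \\ arithmetic-geometric mean ratio be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{arithmetic-geometric mean inequality; unconditional convex body; limit laws; large deviations}
\subjclass[2020]{Primary: 52A23, 60F05, 60F10. Secondary: 46B09}

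\begin{abstract}
Kabluchko, Prochno, and Vysotsky proved a central limit theorem on the scale $n^{-1/2}$ and a large deviations principle for the ratio of the geometric and the $p$-generalized mean of a random point in an $\ell_p^n$-ball. Every $1$-unconditional norm on $\R^n$ has such an inequality of means, and we ask how the ratio can behave, for a uniform point in the unit ball, when the norm is arbitrary. Its typical value lies asymptotically in $[1/e,2/e]$. For large $n$, the standard deviation of its logarithm lies between $cn^{-2/3}$ and $n^{-1/2}$. These bounds are sharp, up to the value of $c$. On every scale strictly between the two, the standardized limit laws that occur are exactly the log-concave ones, while on the scale $n^{-2/3}$ a Gaussian limit is impossible. We also identify three extremal large deviations rates. In particular, the largest possible rate for falling below the typical value by a factor $e^{-t}$ is asymptotic to $\frac23t^{3/2}$ as $t\to0$.
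\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

For $x\in\R^n$ and $1\le p<\infty$, the inequality between the geometric and the $p$-generalized mean reads
\begin{equation}\label{eq:agm}
G(x):=\Big(\prod_{i=1}^n|x_i|\Big)^{1/n}\le\Big(\frac1n\sum_{i=1}^n|x_i|^p\Big)^{1/p}.
\end{equation}
Gluskin and Milman \cite{GM} discovered that for $p=2$ it can be reversed, up to a constant, outside an exponentially small part of the sphere. Aldaz \cite{Aldaz} found the constants at which the ratio of the two sides concentrates for $p=1$ and $p=2$. Kabluchko, Prochno, and Vysotsky \cite{KPV} treated a random point in the $\ell_p^n$-ball for every $p$. They showed that the ratio has Gaussian fluctuations of order $n^{-1/2}$ around
\[
e^{m_p},\qquad m_p=\frac{\psi(1/p)+\log p}{p},
\]
where $\psi$ is the digamma function, and they computed its large deviations rate function. The constant is $e^{-\gamma}\approx0.561$ for $p=1$, with $\gamma$ Euler's constant, and it tends to $1/e$ as $p\to\infty$. Later, Th\"ale obtained moderate deviations, and Kaufmann and Th\"ale obtained sharp large deviations, again for $\ell_p^n$-balls; see \cite{KT} for both.

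Inequality \eqref{eq:agm} is not special to $\ell_p^n$. A convex body $K\subseteq\R^n$ is \emph{unconditional} if it is invariant under sign changes of the coordinates. It is \emph{$1$-symmetric} if it is also invariant under their permutations. If $K$ is unconditional and $\|\cdot\|_K$ is the norm with unit ball $K$, then
\[
G(x)\le g_K\|x\|_K,\qquad g_K:=\max_KG,
\]
which for the $\ell_p^n$-ball is \eqref{eq:agm}. For $X$ uniformly distributed in $K$, put
\[
\cR_K:=\frac{G(X)}{g_K\|X\|_K},\qquad \rho_K:=\exp(\E\log\cR_K),\qquad \sigma_K^2:=\Var(\log\cR_K).
\]
By homogeneity, $X$ may equally be drawn from the cone probability measure on $\partial K$.

Which of the features found in \cite{KPV} are shared by all unconditional norms? In particular, can a well-chosen norm make the ratio much more concentrated than it is for $\ell_p^n$? Our first result shows that it can, and by how much.

\begin{thm}\label{thm:range}
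There are absolute constants $c,C,n_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every unconditional convex body $K\subseteq\R^n$,
\[
\frac1e\le e^{-1/n}\rho_K\le\frac2e\qquad\text{and}\qquad\sigma_K\le\frac{\sqrt{n-1}}{n}.
\]
The first and the last inequality are equalities for the cube.
\item[(b)] For every $n\ge n_0$,
\[
c\,n^{-2/3}\le\inf_K\sigma_K\le C\,n^{-2/3},
\]
whether the infimum is taken over the unconditional or the $1$-symmetric convex bodies in $\R^n$.
\end{enumerate}
\end{thm}

The next theorem describes what replaces the central limit theorem. It also shows that $2/e\approx0.736$ cannot be lowered in Theorem \ref{thm:range}, so the $\ell_1^n$-ball is not extremal.

\begin{thm}\label{thm:laws}
For unconditional convex bodies $K_n\subseteq\R^n$, put
\[
Y_n:=\frac{\log\cR_{K_n}-\log\rho_{K_n}}{\sigma_{K_n}}.
\]
\begin{enumerate}
\item[(a)] The sequence $(Y_n)$ is tight, and all its subsequential limit laws are log-concave with mean $0$ and variance $1$. If $Y_n$ converges to the standard normal law, then $n^{2/3}\sigma_{K_n}\to\infty$.
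\item[(b)] Let $Y$ be any log-concave random variable with mean $0$ and variance $1$. Let $\rho\in(1/e,2/e)$, and let $s_n>0$ satisfy $n^{2/3}s_n\to\infty$ and $n^{1/2}s_n\to0$. Then there are $1$-symmetric convex bodies $K_n\subseteq\R^n$ such that
\[
\rho_{K_n}\to\rho,\qquad\sigma_{K_n}\sim s_n,\qquad Y_n\overset{d}{\longrightarrow}Y.
\]
\end{enumerate}
\end{thm}

For the large deviations we need two functions. For $a>0$, let
\[
M(a):=\max_{u>0}\frac1u\int_0^u\big(xe^{1-x}\big)^a\dint x.
\]
For $a\in(0,1)$, let $b=b(a)$ be the positive solution of $(1-a)(e^b-1)=b$, and let
\[
\kappa(a):=\int_0^b\Big(b-x+a\log\frac xb\Big)e^{-x}\dint x.
\]

\begin{thm}\label{thm:ldp}
Let $K$ range over the unconditional convex bodies in $\R^n$.
\begin{enumerate}
\item[(a)] For $\theta\in(0,1/e)$, we have $\Pro[\cR_K\le\theta]\le(e\theta\log(1/\theta))^n$, and
\[
\lim_{n\to\infty}\frac1n\log\sup_K\Pro[\cR_K\le\theta]=\log\big(e\theta\log(1/\theta)\big).
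\]
\item[(b)] For $\theta\in(2/e,1)$,
\[
\lim_{n\to\infty}\frac1n\log\sup_K\Pro[\cR_K\ge\theta]=-\sup_{a>0}\big[a\log\theta-\log M(a)\big]<0.
\]
\item[(c)] For $t>0$,
\[
\lim_{n\to\infty}\frac1n\log\inf_K\Pro\big[\cR_K\le e^{-t}\rho_K\big]=-\kappa^*(t),\qquad\kappa^*(t):=\sup_{0<a<1}\big[at-\kappa(a)\big],
\]
and $\kappa^*(t)\sim\frac23t^{3/2}$ as $t\to0$.
\end{enumerate}
The limits are the same if $K$ ranges only over the $1$-symmetric bodies.
\end{thm}

\begin{rmk}
The exponents $2/3$ and $3/2$ have a common origin, which we describe informally. Shrinking the coordinates of size at most $a$ never moves a point out of $K$. This can be done so that the logarithm of the product of the coordinates changes by about $na^2$, at an entropy cost of about $na^3$. For $a=n^{-1/3}$ the cost is bounded, and $\log G$ changes by about $n^{-2/3}$. Proposition \ref{prop:key} is the exact form of this argument. Conversely, $x-a\log x$ is convex and increasing for $x\ge a$. A norm can therefore control the contribution to $\log G$ of all coordinates larger than $a$.
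\end{rmk}

\begin{rmk}
(a) The cases in which the cube is extremal, namely Theorem \ref{thm:ldp}(a) and the first and last inequality in Theorem \ref{thm:range}(a), follow from known bounds on the information content \cite{FMW} after a change of variables. The remaining statements are, to our knowledge, new.

(b) For $1$-symmetric bodies, the three limits in Theorem \ref{thm:ldp} also hold when the probabilities refer to the surface probability measure on $\partial K$, with $\rho_K$ unchanged. Indeed, its density with respect to the cone measure is proportional to the Euclidean length of the gradient of $\|\cdot\|_K$ (see \cite{NR}). If $\|e_1\|_K=1$, this length lies in $[n^{-1/2},n^{1/2}]$.

(c) We make no claim about fluctuations under the surface measure. We also do not determine the best constants in Theorem \ref{thm:range}(b), or the full set of limit laws on the two endpoint scales.
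\end{rmk}

\section{Preliminaries}

\subsection{Notation}
We write $|A|$ for Lebesgue measure, $K_+:=K\cap[0,\infty)^n$, and $\one:=(1,\dots,1)$. The letter $\cE$ stands for a standard exponential random variable. Positive constants $c$ and $C$ may change from line to line.

\subsection{Unconditional bodies}\label{sec:unc}
Let $X$ be uniform in an unconditional convex body $K$. Then $(|X_1|,\dots,|X_n|)$ is uniform in $K_+$. Each $|X_i|$ has a non-increasing log-concave density with bounded support. The set $K_+$ is stable under decreasing the coordinates within $[0,\infty)$.

The law of $\cR_K$ does not change when the coordinates are rescaled. We may therefore assume, when convenient, that $G$ attains its maximum over $K$ at $\one$. Differentiating $G$ at $\one$ then gives the normalization of Lozanovskii \cite{Loz}:
\begin{equation}\label{eq:loz}
g_K=1\qquad\text{and}\qquad\sum_{i=1}^n|x_i|\le n\quad\text{for all }x\in K.
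\end{equation}
If $K$ is $1$-symmetric, averaging over permutations shows that $g_K=\max\{t:t\one\in K\}$.

We shall work with
\[
D_K:=-n\log\cR_K\qquad\text{and}\qquad S_K:=n\log g_K-\sum_{i=1}^n\log|X_i|.
\]
The variable $-n\log\|X\|_K$ is standard exponential and independent of $X/\|X\|_K$. Hence $S_K=D_K+\cE$ with independent summands, and
\begin{equation}\label{eq:SD}
\E S_K=1-n\log\rho_K,\qquad\Var S_K=1+n^2\sigma_K^2.
\end{equation}

\subsection{Log-concave distributions}
We use the following standard facts; see \cite{BGVV}. Log-concavity is preserved by linear maps and weak limits. A real log-concave random variable $Z$ has a log-concave tail function $z\mapsto\Pro[Z>z]$. For an absolute constant $C_0\ge2$, it also satisfies
\begin{equation}\label{eq:psi1}
\E\exp\Big(\frac{|Z-\E Z|}{C_0\sqrt{\Var Z}}\Big)\le2.
\end{equation}

The next result is taken from \cite[Theorem 2.3, Corollaries 4.5 and 4.7]{FMW}. The variance bound is due to Nguyen and to Wang.

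\begin{proposition}\label{prop:fmw}
Let $Y$ have a log-concave density $f$ on $\R^n$, and put $S:=\log\|f\|_\infty-\log f(Y)$. Then $\E S\le n$ and $\Var S\le n$. Moreover, for $0<\theta<1/e$,
\[
\Pro[S\ge n\log(1/\theta)]\le(e\theta\log(1/\theta))^n.
\]
\end{proposition}

It applies here through the logarithmic change of variables, which is a familiar device for unconditional bodies (see, e.g., \cite{CFM}).

\begin{lemma}\label{lem:lc}
The variable $S_K$ is log-concave and satisfies the three bounds of Proposition \ref{prop:fmw}.
\end{lemma}

\begin{proof}
The set $\{y\in\R^n:(e^{y_1},\dots,e^{y_n})\in K\}$ is convex, because the exponential function is convex and $K_+$ is convex and stable under decreasing coordinates. The vector $Y=(\log|X_i|)_{i\le n}$ has density $f(y)=e^{y_1+\dots+y_n}/|K_+|$ on this set, so it is log-concave. Finally, $S_K=\log\|f\|_\infty-\log f(Y)$, and this is an affine function of $Y$.
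\end{proof}

\section{Arithmetic-geometric mean fluctuations for unconditional bodies}

We first prove a lower bound for the exponential moments of $S_K$. We then construct the examples, and finally deduce Theorems \ref{thm:range} and \ref{thm:laws}.

\begin{proposition}\label{prop:key}
For every unconditional convex body $K\subseteq\R^n$ and every $a\in(0,1)$,
\[
\E\,e^{a(S_K-\E S_K)}\ge e^{n\kappa(a)}.
\]
\end{proposition}

Bounding fluctuations from below by a perturbation of small entropy is a well-known strategy; see Chatterjee \cite{Cha}. The perturbation used here gives the optimal exponent for every $a$, as we shall see in Section \ref{sec:ldp}.

Fix $a\in(0,1)$. The function $b\mapsto1-b/(e^b-1)$ increases from $0$ to $1$, so $b=b(a)$ is well defined and continuous. Also $a<1-e^{-b}<b$. Put
\[
w(x):=b-x+a\log(x/b)\quad\text{for }0<x\le b,\qquad w(x):=0\quad\text{for }x>b,
\]
so that $\kappa(a)=\E w(\cE)$. The definition of $b$ gives
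\begin{equation}\label{eq:w}
\E e^{-w(\cE)}=\frac{be^{-b}}{1-a}+e^{-b}=1.
\end{equation}
Hence $\kappa(a)>0$ by Jensen's inequality. Moreover, $\kappa$ is continuous and
\[
\kappa(a)=b-1+e^{-b}+a\int_0^b\log(x/b)e^{-x}\dint x.
\]
As $b\to0$, we have $a=b/2-b^2/12+O(b^3)$, and the integral is $-b+b^2/4+O(b^3)$. Thus $\kappa(a)=b^3/24+O(b^4)$. As $b\to\infty$, we have $\kappa(a)\ge b-\log b-O(1)$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(a)\sim\frac{a^3}3\quad\text{as }a\to0,\qquad\kappa(a)\to\infty\quad\text{as }a\to1.
\end{equation}

The next lemma says that the exponential law is the worst possible marginal. It is proved by comparing sign changes, in the manner of \cite{KPB}.

\begin{lemma}\label{lem:marginal}
Let $Y\ge0$ have a non-increasing log-concave density $f$ with support $[0,\ell]$, where $\ell<\infty$. Then $\E w(Y/s)\ge\kappa(a)$ for some $s>0$.
\end{lemma}

\begin{proof}
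Write $\kappa=\kappa(a)$. The function $w$ is strictly concave on $(0,b]$, tends to $-\infty$ at $0$, and vanishes on $[b,\infty)$. Since $0<\kappa<\max w$, there are $0<x_1<x_2<b$ such that $w\ge\kappa$ on $[x_1,x_2]$ and $w<\kappa$ elsewhere.

Take $f$ continuous on $[0,\ell]$. The density of $Y/s$ is $r(x)e^{-x}$, where $r(x):=sf(sx)e^x$ is log-concave. The quotient $f(sx_1)/f(sx_2)$ is continuous in $s\in[0,\ell/x_2)$ and equals $1$ at $s=0$. If it takes the value $e^{x_2-x_1}$, we choose $s$ accordingly, and then $r(x_1)=r(x_2)>0$. If it does not, we choose $s=\ell/x_2$. Then $0<r(x_1)\le r(x_2)$, and $r=0$ on $(x_2,\infty)$.

In both cases, log-concavity gives $r\ge r(x_1)$ on $[x_1,x_2]$ and $r\le r(x_1)$ elsewhere. Since $\int_0^\infty(w-\kappa)e^{-x}\dint x=0$, we obtain
\[
\E w(Y/s)-\kappa=\int_0^\infty\big(w(x)-\kappa\big)\big(r(x)-r(x_1)\big)e^{-x}\dint x\ge0.\qedhere
\]
\end{proof}

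\begin{proof}[Proof of Proposition \ref{prop:key}]
By Lemma \ref{lem:marginal}, we may rescale the coordinates so that $\E w(|X_i|)\ge\kappa(a)$ for every $i$. Define an increasing bijection $T$ of $(0,\infty)$ by
\[
T(x):=b\Big(\frac{1-e^{-x}}{1-e^{-b}}\Big)^{1/(1-a)}\quad\text{for }x\le b,\qquad T(x):=x\quad\text{for }x>b.
\]
Differentiating $T^{1-a}$ and using the definition of $b$, we find that
\begin{equation}\label{eq:T}
T(x)^{-a}\,T'(x)=x^{-a}e^{w(x)},\qquad x>0.
\end{equation}

We claim that $T(x)\le x$. The function $x^{1-a}-T(x)^{1-a}$ vanishes at $0$ and at $b$, and its derivative is $(1-a)x^{-a}(1-e^{w(x)})$. On $(0,b)$ the function $w$ is first negative and then positive, because $w'(b-)=a/b-1<0$. So the derivative is first positive and then negative, and the claim follows.

Applied to each coordinate, $T$ therefore maps $K_+$ injectively into itself. By \eqref{eq:T},
\[
\int_{K_+}\prod_{i=1}^ny_i^{-a}\dint y\ge\int_{K_+}\prod_{i=1}^nT(x_i)^{-a}T'(x_i)\dint x=\int_{K_+}\prod_{i=1}^nx_i^{-a}e^{w(x_i)}\dint x.
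\]
We multiply by $g_K^{an}/|K_+|$ and apply Jensen's inequality to get
\[
\log\E e^{aS_K}\ge a\,\E S_K+\sum_{i=1}^n\E w(|X_i|)\ge a\,\E S_K+n\kappa(a).\qedhere
\]
\end{proof}

We turn to the examples. For $\lambda>0$ and $p\ge1$, let $V(x):=\lambda x+x^p$, and let $\xi$ have density proportional to $e^{-V}$ on $(0,\infty)$. Put
\[
\rho(\lambda,p):=\frac{\exp(\E\log\xi)}{V^{-1}(\E V(\xi))}.
\]

\begin{lemma}\label{lem:rho}
The function $\rho(\lambda,p)$ takes every value in $(1/e,2/e)$.
\end{lemma}

\begin{proof}
It is continuous on a connected domain, so it suffices to approach both endpoints. Letting $\lambda\to0$ gives $e^{m_p}$, which tends to $1/e$ as $p\to\infty$.

Now fix $\lambda$ and let $p\to\infty$. The law of $\xi$ tends to that of a variable $\eta$ with density proportional to $e^{-\lambda x}$ on $[0,1]$. Integration by parts gives $\E\,\xi V'(\xi)=1$, so $\E\xi^p\le1/p$ and $\E V(\xi)\to\lambda\E\eta$. Since $V(x)\to\lambda x$ for $x<1$, it follows that $\rho(\lambda,p)\to\exp(\E\log\eta)/\E\eta$. This tends to $2/e$ as $\lambda\to0$.
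\end{proof}

\begin{proposition}\label{prop:examples}
Let $\lambda>0$ and $p\ge1$. Let $W:\R\to\R$ be convex and Lipschitz with $\int e^{-W}<\infty$, and let $Z_W$ have density proportional to $e^{-W}$. Suppose that $\tau_n\to\infty$ and $\tau_n=o(\sqrt n)$. Then there are $1$-symmetric convex bodies $K_n\subseteq\R^n$ with $\rho_{K_n}\to\rho(\lambda,p)$ and
\[
S_{K_n}-\E S_{K_n}=\tau_nZ_n+\Delta_n,
\]
where $Z_n\to Z_W-\E Z_W$ in distribution, with convergence of second moments, and $\E\Delta_n^2=O(n/\tau_n)$.
\end{proposition}

The proof compares the uniform distribution with a product measure by means of a local limit theorem, as is done for Orlicz balls in \cite{BW,KP}.

\begin{proof}
Throughout, $n$ is large, and constants may depend on $\lambda$, $p$, and $W$.

\emph{Step 1: The bodies.} Let $L$ be the Lipschitz constant of $W$, write $\tau=\tau_n$, and put $\eps:=2L/(\lambda\tau)$. Define
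\[
h(x):=\begin{cases}-\log\eps+1-x/\eps,&0\le x\le\eps,\\-\log x,&x>\eps,\end{cases}\qquad V_n:=V+\frac L\tau\,h.
\]
The function $h$ is convex, with slope in $[-1/\eps,0)$. Let $\xi_1,\dots,\xi_n$ be independent with density proportional to $e^{-V_n}$ on $(0,\infty)$. For $x\in[0,\infty)^n$, put
\[
A(x):=\sum_{i=1}^n\big(V_n(x_i)-\E V_n(\xi_1)\big),\qquad B(x):=\sum_{i=1}^n\big(h(x_i)-\E h(\xi_1)\big),
\]
and $\Phi:=A+W(B/\tau)$. We define
\[
K_n:=\{x\in\R^n:\Phi(|x_1|,\dots,|x_n|)\le0\}.
\]

Up to an additive constant, $\Phi(x)=\sum_iV(x_i)+\Psi(B(x))$, where $\Psi(s):=Ls/\tau+W(s/\tau)$. The function $\Psi$ is convex, with slope in $[0,\lambda\eps]$. Hence $\Phi$ is convex, and $\Phi(x)-\sum_ix_i^p$ is non-decreasing in every coordinate. So $K_n$ is compact, convex, and invariant under sign changes and permutations. Step 3 will show that it has positive volume.

We have $V_n\to V$ pointwise, $e^{-V_n(x)}\le(1+x)e^{-V(x)}$, and $|h(x)|\le|\log x|$. Thus the densities of $\xi_1$ are uniformly bounded, and all moments of $(V(\xi_1),h(\xi_1))$ converge to those of $(V(\xi),-\log\xi)$. The latter vector has a non-singular covariance matrix. Let $\varphi$ be the centered Gaussian density on $\R^2$ with this covariance.

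\emph{Step 2: A local limit theorem.} Let $k=n$ or $k=\lfloor n/2\rfloor$. We claim that the law of the centered sum of the vectors $(V_n(\xi_i),h(\xi_i))$, $i\le k$, splits into two non-negative measures. One has mass at most $Ce^{-cn}$. The other has a density $p_{n,k}$ with
\begin{equation}\label{eq:llt}
\sup_{y\in\R^2}\big|k\,p_{n,k}(y)-\varphi(y/\sqrt k)\big|\to0.
\end{equation}

The vector $(V_n,h)$ is the image of $(V,h)$ under a shear that tends to the identity, so it suffices to treat $(V,h)$. Fix a smooth probability density $\beta$ supported in $(1,2)$. There is $\delta\in(0,1)$, independent of $n$, such that the density of $\xi_1$ is at least $\delta\beta$. The characteristic function of $(V(\xi_1),h(\xi_1))$ is therefore $\chi_n=\delta\chi+(1-\delta)\widetilde\chi_n$, where $\widetilde\chi_n$ is a characteristic function and
\[
\chi(y):=\int_1^2e^{i(y_1V(x)-y_2\log x)}\beta(x)\dint x.
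\]
The curve $(V(x),-\log x)$ has non-vanishing curvature, since $V'(x)/x^2+V''(x)/x>0$. Hence $|\chi(y)|\le C|y|^{-1/2}$ by \cite[Chapter VIII, Theorem 1]{Stein}. In particular, $|\chi|^5$ is integrable, and $\sup_{|y|\ge r}|\chi(y)|<1$ for every $r>0$.

Expand $\chi_n^k$ binomially and remove the terms with fewer than five factors $\chi$. They form the Fourier transform of a non-negative measure of mass at most $Ck^4(1-\delta)^k$. What remains is bounded in modulus by
\[
k^5|\chi|^5\big(1-\delta+\delta|\chi|\big)^{k-5},
\]
so its integral over $\{|y|\ge r\}$ is exponentially small. On $\{|y|\le r\}$, it differs from $\chi_n^k$ by an exponentially small amount. For small $r$, the convergence of moments in Step 1 gives $|\chi_n(y)|\le e^{-c|y|^2}$ there. It also shows that, after centering, $\chi_n(y/\sqrt k)^k$ converges to the Fourier transform of $\varphi$. Fourier inversion and dominated convergence now give \eqref{eq:llt}.

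\emph{Step 3: The fluctuations.} Let $\widetilde X$ be uniform in $(K_n)_+$. The density of $(\xi_1,\dots,\xi_n)$ is proportional to $e^{-A}$. So the law of $\widetilde X$ has density $Q/\E Q$ with respect to that of $(\xi_1,\dots,\xi_n)$, where
\[
Q:=e^A\,\mathbf 1_{\{A\le-W(B/\tau)\}}.
\]
Let $F$ be continuous and of at most quadratic growth. Then $|F|e^{-W}$ is bounded and integrable. By \eqref{eq:llt}, the assumption $\tau=o(\sqrt n)$, and dominated convergence,
\begin{align*}
\frac n\tau\,\E\big[F(B/\tau)Q\big]&=\int_\R F(z)\int_{-\infty}^{-W(z)}e^\alpha\,n\,p_{n,n}(\alpha,\tau z)\dint\alpha\dint z+o(1)\\
&\longrightarrow\varphi(0)\int_\R F(z)e^{-W(z)}\dint z.
\end{align*}
Taking $F=1$ gives $\E Q\ge c\tau/n$, so $K_n$ has positive volume. General $F$ gives $B(\widetilde X)/\tau\to Z_W$ in distribution, with convergence of the first two moments.

Let $m=\lceil n/2\rceil$. By Step 2 with $k=n-m$,
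\[
\E[Q\mid\xi_1,\dots,\xi_m]\le C\,\frac\tau n\int_\R e^{-W(z)}\dint z+Ce^{-cn}\le C\,\E Q.
\]
Hence any $m$ coordinates of $\widetilde X$ have a joint law bounded by $C$ times that of $(\xi_1,\dots,\xi_m)$.

The function $r(x):=-\log x-h(x)$ vanishes for $x\ge\eps$, and $0\le r(x)\le\log(\eps/x)$ for $x<\eps$. So $\E r(\xi_1)^2\le C\eps$. Put $H(x):=\sum_i(r(x_i)-\E r(\xi_1))$. Splitting this sum into two halves, we obtain
\[
\E H(\widetilde X)^2\le Cn\eps=O(n/\tau).
\]
Since
\begin{equation}\label{eq:split}
-\sum_{i=1}^n\log\widetilde X_i=-n\,\E\log\xi_1+B(\widetilde X)+H(\widetilde X),
\end{equation}
we may take for $Z_n$ and $\Delta_n$ the centered versions of $B(\widetilde X)/\tau$ and $H(\widetilde X)$.

\emph{Step 4: The typical value.} By \eqref{eq:split}, $\frac1n\sum_i\E\log\widetilde X_i\to\E\log\xi$. For fixed $t>0$, the Lipschitz property of $W$ gives $W(B(t\one)/\tau)=O(n/\tau)$. Thus $\Phi(t\one)/n\to V(t)-\E V(\xi)$, and so
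\[
g_{K_n}=\max\{t:t\one\in K_n\}\longrightarrow V^{-1}(\E V(\xi)).
\]
By \eqref{eq:SD}, $\rho_{K_n}\to\rho(\lambda,p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
(a) The first and the last inequality follow from Lemma \ref{lem:lc} and \eqref{eq:SD}. For the cube, $S_K$ is a sum of $n$ independent standard exponential variables, so both are equalities.

For the bound $2/e$, assume \eqref{eq:loz}. A non-increasing density on $[0,\infty)$ is a mixture of uniform densities on intervals $[0,u]$. Each of these has mean $u/2$ and logarithmic mean $\log u-1$. By Jensen's inequality, $\E\log|X_i|\le\log(2\E|X_i|)-1$. Since $\sum_i\E|X_i|\le n$, we get $\E S_K\ge n\log(e/2)$, and \eqref{eq:SD} gives the claim.

(b) Let $\tau^2=\Var S_K\ge1$ and $a=1/(C_0\tau)\le1/2$. Proposition \ref{prop:key} and \eqref{eq:psi1} give $n\kappa(a)\le\log2$. By \eqref{eq:kappa} and the continuity and positivity of $\kappa$, we have $\kappa(a)\ge ca^3$ on $(0,1/2]$. Thus $\tau\ge cn^{1/3}$, and the lower bound follows from \eqref{eq:SD} for large $n$.

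For the upper bound, apply Proposition \ref{prop:examples} with $\lambda=p=1$, $W(z)=|z|$, and $\tau_n=n^{1/3}$. This gives $\Var S_{K_n}=O(\tau_n^2+n/\tau_n)=O(n^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
(a) Let $\tau_n^2=\Var S_{K_n}$ and $Z_n=(S_{K_n}-\E S_{K_n})/\tau_n$. We have just seen that $\tau_n\to\infty$, so the summand $\cE$ is negligible and $Y_n+Z_n\to0$ in $L^2$. The $Z_n$ are log-concave with mean $0$ and variance $1$, and they have uniform exponential tails by \eqref{eq:psi1}. This proves the first assertion.

Suppose that $Z_n$ converges to the standard normal law, and fix $t>0$. By log-concavity of the tail function, for $z\ge z_0>0$,
\[
\Pro[Z_n>z]\le\Big(\frac{\Pro[Z_n>z_0]}{\Pro[Z_n>0]}\Big)^{z/z_0}.
\]
If we choose $z_0$ large, the right-hand side is at most $e^{-(t+1)z}$ for all large $n$. Hence $\E e^{tZ_n}\to e^{t^2/2}$.

If $n^{2/3}\sigma_{K_n}$ were bounded along a subsequence, then $\tau_n\le Cn^{1/3}$ along it. Proposition \ref{prop:key} with $a=t/\tau_n$ would then give $t^2/2\ge ct^3$, with $c>0$ independent of $t$. This is false for large $t$.

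(b) Choose $\lambda$ and $p$ with $\rho(\lambda,p)=\rho$ by Lemma \ref{lem:rho}, and put $\tau_n=ns_n$. Write the density of $-Y$ as $e^{-W}$, with $W$ convex and lower semi-continuous. The functions
\[
W_j(z):=\inf_{y\in\R}\big[W(y)+j|z-y|\big]
\]
are convex and Lipschitz, and they increase to $W$. For large $j$ they have a common lower bound $c|z|-C$. Hence $Z_{W_j}\to-Y$ in distribution, with convergence of the first two moments.

Apply Proposition \ref{prop:examples} to $W_j$, and call the resulting bodies $K_{n,j}$. Since $n/\tau_n=o(\tau_n^2)$, both $\Delta_n/\tau_n$ and $\cE/\tau_n$ tend to $0$ in $L^2$. So for fixed $j$ we have $\rho_{K_{n,j}}\to\rho$ and
\[
\frac{\log\cR_{K_{n,j}}-\log\rho_{K_{n,j}}}{s_n}\overset{d}{\longrightarrow}\E Z_{W_j}-Z_{W_j},
\]
with convergence of variances. It remains to take $K_n=K_{n,j_n}$, where $j_n\to\infty$ sufficiently slowly.
\end{proof}

\section{Arithmetic-geometric mean large deviations for unconditional bodies}\label{sec:ldp}

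In each part of Theorem \ref{thm:ldp}, we prove a bound for all unconditional bodies and then exhibit $1$-symmetric bodies that attain it on the exponential scale.

\begin{proof}[Proof of Theorem \ref{thm:ldp}(a)]
The inequality follows from $D_K\le S_K$ and Lemma \ref{lem:lc}. For the cube, $D_K$ is distributed as a sum of $n-1$ independent standard exponential variables. Cram\'er's theorem then gives the matching rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}(b)]
Put $q(x):=\log x-x+1\le0$ and $v:=e^{aq}$, and assume \eqref{eq:loz}. Then $\prod_ix_i^a\le\prod_iv(x_i)$ on $K_+$. Each non-empty section of $K_+$ parallel to a coordinate axis is an interval $[0,u]$, and $\int_0^uv\le M(a)u$. Replacing the factors $v(x_i)$ by $M(a)$ one at a time, we obtain
\[
\E\cR_K^{an}=(1+a)\,\E e^{-aS_K}\le(1+a)M(a)^n.
\]
Markov's inequality gives the upper bound for the limit.

We next examine $M$. The function $uv(u)-\int_0^uv$ has derivative $uv'(u)$. It thus increases from $0$ on $(0,1)$, and then decreases to a negative limit. Its unique positive zero $u=u(a)>1$ is the maximizer in the definition of $M(a)$. It depends smoothly on $a$ and satisfies $M(a)=v(u)$.

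The average of $q$ over $[0,u]$ is $\log u-u/2$. This is largest at $u=2$, where it equals $q(2)=\log(2/e)$. By Jensen's inequality, $v(u(a))=M(a)\ge e^{aq(2)}$, so $u(a)\le2$. Using $e^{aq}\le1+aq+a^2q^2/2$, we conclude that
\[
\log M(a)=a\log(2/e)+O(a^2)\qquad\text{as }a\to0.
\]
On the other hand, $M(a)\ge\int_0^1e^{aq}=e^{-o(a)}$ as $a\to\infty$. So for $\theta\in(2/e,1)$, the function $a\log\theta-\log M(a)$ attains a positive maximum at some $a>0$. We fix this $a$ and write $u=u(a)$.

Let $\eta_1,\eta_2,\dots$ be independent with density $v/(uM(a))$ on $[0,u]$. Integrating the identity $(xv)'=(1+a-ax)v$ over $[0,u]$ and using $v(u)=M(a)$ gives $\E\eta_1=1$. Since $u$ is a critical point of the average of $v$, we have $(\log M)'(a)=\E q(\eta_1)=\E\log\eta_1$. By the choice of $a$, this equals $\log\theta$.

Consider
\[
K_n:=\{x\in\R^n:\|x\|_\infty\le u,\ \|x\|_1\le n\},
\]
for which $g_{K_n}=1$ and $|(K_n)_+|\le u^n$. Let $\Omega_n$ be the set of $x\in(0,u]^n$ with
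\[
n-\sqrt n\le\sum_{i=1}^nx_i\le n,\qquad n\log\theta\le\sum_{i=1}^n\log x_i\le n\log\theta+\sqrt n.
\]
By the bivariate central limit theorem, $\Pro[(\eta_1,\dots,\eta_n)\in\Omega_n]\ge c$ for large $n$. On $\Omega_n$, we have $\prod_iv(x_i)\le\theta^{an}e^{2a\sqrt n}$ and $G(x)/\|x\|_{K_n}\ge\theta$. Therefore
\[
\Pro[\cR_{K_n}\ge\theta]\ge u^{-n}|\Omega_n|\ge c\,M(a)^n\theta^{-an}e^{-2a\sqrt n},
\]
which is the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}(c)]
The event in question is $\{D_K\ge y\}$ with $y:=\E D_K+nt$. We first bound its probability from below. The tail function
\[
F(z):=\Pro[S_K>z]=\E\min\{1,e^{D_K-z}\}
\]
is log-concave. Its right derivative at $y$ is $-\E[e^{D_K-y};D_K\le y]$, which we write as $-a_0F(y)$. Then $a_0\in(0,1]$ and
\begin{equation}\label{eq:hazard}
\Pro[D_K>y]=(1-a_0)F(y).
\end{equation}
By log-concavity, $F(z)\le\min\{1,F(y)e^{-a_0(z-y)}\}$ for all $z$. With $a:=(1-1/n)a_0$, this gives
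\[
\E e^{aS_K}=\int_\R ae^{az}F(z)\dint z\le n\,e^{ay}F(y)^{1-1/n}.
\]
Comparing with Proposition \ref{prop:key} and using $\E S_K\ge\E D_K$, we obtain
\[
\Big(1-\frac1n\Big)\log F(y)\ge-n\big(at-\kappa(a)\big)-\log n\ge-n\kappa^*(t)-\log n.
\]
The left-hand side is non-positive, so $\kappa(a)\le t+1$. By \eqref{eq:kappa}, $a$ is bounded away from $1$ in terms of $t$ alone, and for large $n$ so is $a_0$. Now \eqref{eq:hazard} yields
\[
\Pro[D_K>y]\ge c(t)\,n^{-2}e^{-n\kappa^*(t)}
\]
for large $n$, uniformly in $K$.

For the converse, fix $a\in(0,1)$, with $b$ and $w$ as in Section 3, and put
\[
U(x):=x-a\log x+w(x).
\]
This function equals $b-a\log b$ on $[0,b]$ and $x-a\log x$ on $[b,\infty)$. Since $b>a$, it is convex and non-decreasing. Also $\E U(\cE)=1+a\gamma+\kappa(a)$, and \eqref{eq:w} says that $\int_0^\infty x^{-a}e^{-U(x)}\dint x=1$. Let $X$ be uniform in the $1$-symmetric convex body
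\[
K_n:=\Big\{x\in\R^n:\sum_{i=1}^n|x_i|\le n,\ \sum_{i=1}^nU(|x_i|)\le n\,\E U(\cE)\Big\}.
\]

By the bivariate central limit theorem, a vector of $n$ independent standard exponential variables lies in $K_n$ and has sum at least $n-\sqrt n$ with probability bounded away from $0$. Hence $|(K_n)_+|\ge ce^{n-\sqrt n}$. The second constraint in $K_n$ then gives
\[
\log\E\prod_{i=1}^n|X_i|^{-a}\le n\,\E U(\cE)-\log|(K_n)_+|\le n\big(a\gamma+\kappa(a)\big)+O(\sqrt n).
\]
Similarly, the first constraint and Jensen's inequality give, for $s>0$,
\[
s\,\E\sum_{i=1}^n\log|X_i|\le\log\E\prod_{i=1}^n|X_i|^s\le n\log\Gamma(1+s)+O(\sqrt n).
\]
Taking $s=n^{-1/4}$, we get $\E\sum_i\log|X_i|\le-\gamma n+O(n^{3/4})$. Together, these estimates show that
\[
\log\E e^{a(D_{K_n}-\E D_{K_n})}\le\log\E e^{a(S_{K_n}-\E S_{K_n})}\le n\kappa(a)+O(n^{3/4}).
\]
In particular, the exponent in Proposition \ref{prop:key} is optimal. By Markov's inequality,
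\[
\limsup_{n\to\infty}\frac1n\log\Pro\big[\cR_{K_n}\le e^{-t}\rho_{K_n}\big]\le-\big(at-\kappa(a)\big).
\]
Optimizing over $a$ completes the proof of the limit relation.

Finally, only those $a$ with $\kappa(a)\le at$ contribute to $\kappa^*(t)$, and these tend to $0$ with $t$. By \eqref{eq:kappa},
\[
\kappa^*(t)\sim\sup_{a>0}\Big[at-\frac{a^3}3\Big]=\frac23\,t^{3/2}\qquad\text{as }t\to0.\qedhere
\]
\end{proof}

\end{document}
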